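# Second order necessary conditions of the extremum for nondifferentiable equality constraints of Fredholm type

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Second order necessary conditions are derived for problems in Banach spaces with finitely many inequalities, an operator equality and a closed convex constraint set. The data have second order expansions at the minimum point only. Strict differentiability of the equality constraint and surjectivity of its derivative are replaced by a regularity property modulo finite-dimensional subspaces. When there is no set constraint, this property holds if the equality has, up to compact terms, a compact convex prederivative whose operators have ranges of finite codimension. If the range space is separable and the prederivative contains a surjection, finite codimension is also necessary for the conditions to hold on the whole corresponding class of problems.*

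**Keywords.** second order condition, sublinear function, prederivative, semi-Fredholm operator, fixed point.

**Mathematics Subject Classification (2020):** 49K27 · 90C48 · 49J52 · 47A53

## 1 Introduction

To justify the Lagrange principle for an equality $F(x)=0$, one has to turn approximate solutions into exact ones. In Banach spaces this is usually done by Lyusternik's theorem. Second order conditions were developed on this basis in [16], [21]. The term that accounts for the curvature of a set constraint was studied in [15], [7], [5], and recently in [11] under directional metric subregularity. The multiplier rules of these works treat operator equalities that are smooth or strictly differentiable.

Sadygov [22, Theorem 4.2] obtained a second order condition for nondifferentiable problems whose data have positively homogeneous expansions at the minimum point. He assumes that $F$ is strictly differentiable with surjective derivative, that an interiority condition holds, and that certain auxiliary convex problems have solutions. His conclusion concerns the critical directions that point into the interior of the constraint set.

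Strict differentiability is known to be avoidable in several situations. For finitely many equalities, continuity near the point suffices by Brouwer's theorem (Halkin [12]; see also [6]). Regular equations remain solvable under small completely continuous perturbations [3]. A Lipschitz mapping is open if it has a suitable convex prederivative consisting of uniformly surjective operators [13], [10], [20]. Hypotheses of Fredholm type also occur in first order rules for Lipschitz data [19, Section 5.1], but those rules contain a subdifferential in place of the derivative of $F$.

In this work we introduce the class of essentially regular mappings and prove a second order condition for it (Theorem 4.1). The theorem needs no constraint qualification, includes the curvature term, and contains the second order condition of [22]. The class contains all continuous mappings into finite-dimensional spaces and is closed under compact perturbations. It also contains mappings whose prederivatives are only semi-Fredholm, provided that the prederivative is compact, or that the spaces are reflexive and the property is uniform (Theorem 2.1). Thus the noncompact part of $F-F'(x_0)$ need not have a small Lipschitz constant, and $F$ need not be metrically subregular. The main new step is the existence theorem of Section 3. Section 5 gives two situations in which the semi-Fredholm condition is necessary.

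The form of the curvature term and the final separation argument are standard [7], [5]. As with any condition of Fritz John type, the conclusion may be uninformative at an abnormal point. Refinements of the kind given in [1] for smooth abnormal problems are not considered here.

## 2 The class of essentially regular mappings

Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$, and let $B(x,r)=x+rB_X$. Let $C\subset X$ be closed and convex, let $x_0\in C$, and let $F$ map a neighbourhood of $x_0$ in $C$ into $Y$. Put
$$V=(C-x_0)\cap B_X,\qquad K=\bigcup_{\beta>0}\beta(C-x_0).$$
We write $N_C(x_0)$ for the polar cone of $K$ and $d_C$ for the distance to $C$. For a subspace $Z\subset Y$ put $\|y\|_Z=\inf_{z\in Z}\|y-z\|$.

**Definition 2.1** The mapping $F$ is *essentially regular* at $x_0$ if there are $\delta,L>0$ with the following properties. It is continuous on $U=\{x\in C:\|x-x_0\|<\delta\}$, and for every $\varepsilon>0$ there are $\rho>0$ and a finite-dimensional subspace $Z\subset Y$ such that:

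**(R1)** $\|F(x')-F(x)\|_Z\le\varepsilon$ whenever $x,x'\in U$ and $\|x'-x\|\le\rho$.

**(R2)** If $T$ is a compact metric space, $r>0$, and $x:T\to C$, $y:T\to rB_Y$ are continuous with $\|x(\tau)-x_0\|+Lr<\delta$ on $T$, then there is a continuous $x':T\to C$ with
$$\|x'(\tau)-x(\tau)\|\le Lr,\qquad \|F(x'(\tau))-F(x(\tau))-y(\tau)\|_Z\le\varepsilon\qquad(\tau\in T).$$

Both properties persist when $Z$ is enlarged. If $\dim Y<\infty$, every continuous mapping is essentially regular: take $Z=Y$ and $x'=x$. If $F$ is essentially regular and $P$ is continuous with relatively compact range, then $F+P$ is essentially regular: add to $Z$ the span of a sufficiently fine finite net of the range of $P$.

The next notion is Ioffe's strict prederivative [13], taken modulo compact terms.

**Definition 2.2** A nonempty bounded convex set $\mathcal A\subset\mathcal L(X,Y)$ is an *essential prederivative* of $F$ at $x_0$ if $F=G+P$ near $x_0$ in $C$, where $G$ and $P$ are continuous, $P$ has relatively compact range, and the following holds. For every $\varepsilon>0$ there are $\delta>0$ and a finite-dimensional $Z\subset Y$ such that
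$$\inf_{A\in\mathcal A}\|G(x')-G(x)-A(x'-x)\|_Z\le\varepsilon\|x'-x\|\qquad(x,x'\in C\cap B(x_0,\delta)).\tag{2.1}$$

**Theorem 2.1** *Let $\mathcal A$ be an essential prederivative of $F$ at $x_0$, and let one of the following conditions hold:*

*(a) $\mathcal A$ is norm compact, and for each $A\in\mathcal A$ there is a finite-dimensional subspace $Z_A$ with $AK+Z_A=Y$;*

*(b) $X$ and $Y$ are reflexive, and there are $c>0$ and a finite-dimensional subspace $Z$ with $AV+Z\supset cB_Y$ for all $A\in\mathcal A$.*

*Then $F$ is essentially regular at $x_0$.*

For $C=X$, condition (a) says that $\mathcal A$ is compact and its operators have ranges of finite codimension. For continuous solutions of equations with surjective approximations, see [2], [9]. We use Ekeland's principle in a space of continuous mappings, as in the proof of the mountain pass theorem in [4].

**Proof.** *Step 1. Uniform directions.* In case (a), the Robinson–Ursescu theorem [4] gives $AV+Z_A\supset2c_AB_Y$ with $c_A>0$. Hence $\sup_{v\in V}\langle y^*,A'v\rangle\ge c_A\|y^*\|$ when $y^*\in Z_A^\perp$ and $\|A'-A\|<c_A$. Finitely many of these neighbourhoods cover $\mathcal A$. So in both cases there are $\kappa>0$ and a finite-dimensional $Z$ with
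$$\inf_{A\in\mathcal A}\sup_{v\in V}\langle y^*,Av\rangle\ge10\kappa\|y^*\|\qquad(y^*\in Z^\perp).$$
By the minimax theorem the infimum and supremum can be interchanged, because $\mathcal A$ is compact or $V$ is weakly compact.

Enlarge $Z$ and choose $\delta\le1$ so that (2.1) holds with $\varepsilon=\kappa/4$, and so that $\delta\|A\|\le\kappa/2$ for $A\in\mathcal A$. Put $L=2/\kappa$. It suffices to prove that $G$ is essentially regular, and (R1) follows from (2.1).

Let $T,r,x,y$ be as in (R2). We shall find $x'$ with $G(x')-G(x)-y\in Z$. Passing to $Y/Z$, we may assume that $Z=\{0\}$. Then $G$ is Lipschitz on $U$. With $\gamma(y^*,v)=\inf_{A\in\mathcal A}\langle y^*,Av\rangle$, we have
$$\|y^*\|\ge\tfrac12\quad\Longrightarrow\quad\gamma(y^*,v)>4\kappa\ \text{ for some }v\in V.\tag{2.2}$$

*Step 2. A smooth norm.* In case (b) put $C'=C$ and $Y'=Y$.

In case (a) we pass to separable sets. The function $\gamma(\cdot,v)$ is weak\* continuous on $B_{Y^*}$, since $\mathcal Av$ is compact. For $e\in B_Y$ the set $\{y^*\in B_{Y^*}:\langle y^*,e\rangle\ge1/2\}$ is weak\* compact. So a finite set $V_e\subset V$ supplies the vector $v$ in (2.2) for all its elements.

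Let $C_1$ be the closed convex hull of $\{x_0\}\cup x(T)$. Given $C_n$, let $Y_n$ be the closed span of $y(T)$, $G(C_n\cap U)$ and $\mathcal A(C_n-x_0)$. Let $C_{n+1}$ be the closed convex hull of $C_n$ and the sets $x_0+V_e$, where $e$ runs over a countable dense subset of $B_{Y_n}$. Put $C'=\overline{\bigcup C_n}$ and $Y'=\overline{\bigcup Y_n}$. The space $Y'$ is separable and contains $y(T)$, $G(C'\cap U)$ and $\mathcal A(C'-x_0)$.

Put $V'=V\cap(C'-x_0)$. In both cases, every $y^*\in(Y')^*$ with $1/2<\|y^*\|\le1$ satisfies $\gamma(y^*,v)>4\kappa$ for some $v\in V'$. In case (a) this follows by extending $y^*$ to $Y$ with the same norm and taking one of the chosen vectors $e$ with $\langle y^*,e\rangle\ge1/2$.

A separable space has an equivalent norm with strictly convex dual norm, and a reflexive space has one with locally uniformly convex dual norm [8]. Add a small multiple of the square of this dual norm to the square of the original one. We obtain a norm $\nu$ on $Y'$ with $\frac23\|\cdot\|\le\nu\le\|\cdot\|$ that has a Gateaux derivative $j(u)$ at each $u\ne0$. Here $2/3\le\|j(u)\|\le1$. The mapping $j$ is norm-to-weak\* continuous in case (a) and norm continuous in case (b). Consequently,
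$$\text{for each }u\in Y'\setminus\{0\}\text{ there is }v\in V'\text{ with }\gamma(j(u'),v)>4\kappa\text{ for all }u'\text{ near }u.\tag{2.3}$$

*Step 3. Descent.* Consider the complete metric space of continuous $\xi:T\to C'$ with $\|\xi-x\|_\infty\le Lr$. On it define the continuous functional
$$\Phi(\xi)=\max_{\tau\in T}\nu\big(G(x(\tau))+y(\tau)-G(\xi(\tau))\big).$$
Since $\Phi(x)\le r$, Ekeland's principle gives $\xi$ with $\|\xi-x\|_\infty\le r/\kappa=Lr/2$ and
$$\Phi(\xi')\ge\Phi(\xi)-\kappa\|\xi'-\xi\|_\infty\quad\text{for all }\xi'.\tag{2.4}$$

Suppose that $\Phi(\xi)>0$. Put $u_0=G(x)+y-G(\xi)$ and $T_1=\{\tau:\nu(u_0(\tau))\ge\Phi(\xi)/2\}$. The function $\gamma$ is concave in $v$. So (2.3), compactness of $T_1$ and a partition of unity give a continuous $v:T\to V'$ and $\beta>0$ such that
$$u\ne0,\quad\gamma(j(u),v(\tau))\ge4\kappa\qquad(\tau\in T_1,\ u\in Y',\ \|u-u_0(\tau)\|\le\beta).$$
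Put $\xi_s=(1-s)\xi+s(x_0+v)$ and $u_s=G(x)+y-G(\xi_s)$. Then $\|\xi_s-\xi\|_\infty\le2s$, so $\xi_s$ is admissible for small $s>0$, and $u_s\to u_0$ uniformly. For small $s$, convexity of $\nu$ and (2.1) give, on $T_1$,
$$\nu(u_0)-\nu(u_s)\ge\langle j(u_s),G(\xi_s)-G(\xi)\rangle\ge s\Big(4\kappa-\frac\kappa2-\frac\kappa2\Big)=3\kappa s.$$
Outside $T_1$ we have $\nu(u_s)\le\Phi(\xi)/2+O(s)$. Therefore $\Phi(\xi_s)\le\Phi(\xi)-3\kappa s$ for small $s$, which contradicts (2.4). So $\Phi(\xi)=0$, and we take $x'=\xi$. ∎

**Example 2.1** Let $H$ be an infinite-dimensional Hilbert space and $J$ a bounded skew-adjoint operator on it. Let $\Pi_t$ be the metric projection onto $|t|^3B_H$. On $C=X=\mathbb R^2\times H$ put
$$F(t,a,y)=\Big(\frac{a^3}{a^2+t^6},\ y+J\Pi_ty\Big)\in\mathbb R\times H,$$
with $0/0=0$. Then $F(t,a,y)=(a,y)+O(|t|^3)$.

Since $\Pi_t$ is firmly nonexpansive, $\Pi_ty'-\Pi_ty=Q(y'-y)$ for some self-adjoint $Q$ with $0\le Q\le\mathrm{Id}$. So the operators $(t,a,y)\mapsto(0,y+JQy)$, with $Q$ of this kind, form an essential prederivative at $0$. If $y+JQy=u$, then $\|Qy\|^2\le\langle Qy,y\rangle=\langle Qy,u\rangle$, whence $\|y\|\le(1+\|J\|)\|u\|$. By the method of continuity the operators $\mathrm{Id}+JQ$ are uniformly invertible. Theorem 2.1(b) shows that $F$ is essentially regular.

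Here $F^{-1}(0)$ is the $t$-axis, and $\|F(t,a,0)\|=o(|a|)$ as $a\to0$ for each $t\ne0$. So $F$ is not metrically subregular at $0$, even in the direction $(1,0,0)$. For $\|y\|<|t|^3$ the second component of $F-F'(0)$ is $Jy$, and the essential norm of $J$ may be arbitrarily large.

## 3 On the existence of a zero

Property (R2) leaves an uncontrolled error in a subspace that may grow as the accuracy improves. We introduce a finite-dimensional parameter for each level of accuracy and choose all the parameters by one fixed point argument.

We use the following consequence of a partition of unity. If $g$ is continuous on a compact metric space and $\|g\|_Z<a$ everywhere, then $\|g-z\|<a$ for some continuous $Z$-valued mapping $z$.

**Lemma 3.1** *Let $\{0\}=Z_0\subset Z_1\subset\cdots$ be finite-dimensional subspaces of $Y$, let $0<r_{n+1}\le r_n/3$, and let $D=\prod_{n\ge0}(Z_{n+1}\cap r_nB_Y)$. If $g:D\to Y$ is continuous and*
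$$\|g(\mathbf y)-y_n\|_{Z_n}\le r_n/4\qquad(\mathbf y=(y_0,y_1,\dots)\in D,\ n\ge0),$$
*then $g$ has a zero.*

**Proof.** Choose continuous $z_n:D\to Z_n$ such that $e_n=g-y_n-z_n$ satisfies $\|e_n\|\le r_n/2$. Put
$$\Psi_n=y_n+z_n-z_{n+1}=e_{n+1}+y_{n+1}-e_n.$$
The first expression lies in $Z_{n+1}$. The second has norm at most $\frac32r_{n+1}+\frac12r_n\le r_n$. So $\Psi=(\Psi_n)$ maps the compact convex set $D$ continuously into itself, and it has a fixed point by the Schauder–Tychonoff theorem.

At this point $z_{n+1}=z_n$ for all $n$. Since $z_0=0$, all $z_n$ vanish there. Hence $\|g\|=\|y_n+e_n\|\le\frac32r_n$ for all $n$, and $g=0$. ∎

**Theorem 3.1** *Let $F$ be essentially regular at $x_0$ with constants $\delta,L$. Let $0<\eta\le r/3$, and let $\sigma:rB_Y\to C$ be continuous. Suppose that for each $y\in rB_Y$*
$$\|\sigma(y)-x_0\|+4L\eta<\delta,\qquad\|F(\sigma(y))-y\|\le\eta,$$
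$$\|F(x)-y\|\le r/4\quad\text{for }x\in C\cap B(\sigma(y),4L\eta).\tag{3.1}$$
*Then $F$ has a zero in $C\cap B(\sigma(y),4L\eta)$ for some $y\in rB_Y$.*

**Proof.** Put $r_0=r$, $\varepsilon_0=\eta$ and $Z_0=\{0\}$. For $n\ge1$ make the following choices in order:

- put $r_n=\varepsilon_{n-1}$;
- take $\rho_n$ and $Z_n'$ from (R1) with $\varepsilon=r_n/8$;
- put $\varepsilon_n=\min\{r_n/8,\ \rho_n/(4L)\}$;
- take a finite-dimensional $Z_n\supset Z_{n-1}+Z_n'$ for which (R2) holds with $\varepsilon=\varepsilon_n$.

Then $r_{n+1}\le r_n/3$ and $3\sum_{k\ge n}\varepsilon_k\le4\varepsilon_n$ for $n\ge0$. Let $D$ be the compact metrizable set of Lemma 3.1.

Put $u_0(\mathbf y)=\sigma(y_0)$. We construct continuous $u_n:D\to C$ with
$$\|F(u_n)-y_n\|_{Z_n}\le\varepsilon_n\quad(n\ge0),\qquad\|u_n-u_{n-1}\|\le3L\varepsilon_{n-1}\quad(n\ge1).\tag{3.2}$$
Suppose that $u_0,\dots,u_{n-1}$ have been constructed. Since $y_{n-1}\in Z_n$, we have $\|F(u_{n-1})\|_{Z_n}\le\varepsilon_{n-1}$. Choose a continuous $z:D\to Z_n$ with $\|F(u_{n-1})-z\|\le2\varepsilon_{n-1}$. The mapping $y_n+z-F(u_{n-1})$ has norm at most $3\varepsilon_{n-1}$, and
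$$\|u_{n-1}-x_0\|+3L\varepsilon_{n-1}\le\|u_0-x_0\|+4L\eta<\delta.$$
Property (R2), applied on $T=D$ to $u_{n-1}$ and this mapping, gives $u_n$ satisfying (3.2).

The $u_n$ converge uniformly to a continuous $u:D\to U$, and $\|u-u_n\|\le4L\varepsilon_n$. For $n\ge1$ this bound is at most $\rho_n$, so (R1) gives
$$\|F(u)-y_n\|_{Z_n}\le r_n/8+\varepsilon_n\le r_n/4.$$
For $n=0$ the same estimate follows from (3.1). By Lemma 3.1 the mapping $F\circ u$ has a zero. ∎

## 4 Second order necessary condition

Consider the problem
$$f_0(x)\to\min,\qquad f_i(x)\le0\ \ (i=1,\dots,m),\qquad F(x)=0,\qquad x\in C.\tag{4.1}$$
As in [22], let $F(x_0)=0$ and $f_i(x_0)=0$ for $i=0,\dots,m$. Throughout this section we assume that, as $x\to0$ with $x_0+x\in C$,
$$f_i(x_0+x)\le\varphi_i^1(x)+\varphi_i^2(x)+o(\|x\|^2),\qquad F(x_0+x)=\Lambda x+S(x)+o(\|x\|^2).\tag{4.2}$$
Here $\Lambda\in\mathcal L(X,Y)$, and the $\varphi_i^1$ are continuous and sublinear. The functions $\varphi_i^2:X\to\mathbb R$ are upper semicontinuous, $S:X\to Y$ is continuous, and both are positively homogeneous of degree 2.

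A direction $h$ is *critical* if $\Lambda h=0$ and $\varphi_i^1(h)\le0$ for $i=0,\dots,m$. For a sequence $\mathbf t=(t_k)$ with $t_k\downarrow0$, define the second order tangent sets
$$T^2_{\mathbf t}(h)=\{w\in X:d_C(x_0+t_kh+t_k^2w)=o(t_k^2)\},\qquad T^2(h)=\bigcup_{\mathbf t}T^2_{\mathbf t}(h).$$
The set $T^2_{\mathbf t}(h)$ is convex, and
$$T^2_{\mathbf t}(h)+K\subset T^2_{\mathbf t}(h).\tag{4.3}$$
Indeed, let $x_k=x_0+t_kh+t_k^2w+o(t_k^2)\in C$, $z\in C$ and $\beta>0$. For large $k$ the point $(1-\beta t_k^2)x_k+\beta t_k^2z$ lies in $C$, and it equals $x_k+\beta t_k^2(z-x_0)+o(t_k^2)$.

**Theorem 4.1** *Let $x_0$ be a local minimum point in (4.1), let (4.2) hold, and let $F$ be essentially regular at $x_0$. Let $h$ be a critical direction and let $W=T^2_{\mathbf t}(h)$ be nonempty. Then there are $\lambda_0,\dots,\lambda_m\ge0$ and $y^*\in Y^*$, not all zero, together with $p_i\in\partial\varphi_i^1(0)$ and $x^*\in N_C(x_0)$, such that*
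$$\sum_{i=0}^m\lambda_ip_i+\Lambda^*y^*+x^*=0,\tag{4.4}$$
$$\sum_{i=0}^m\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle\ \ge\ \sup_{w\in W}\langle x^*,w\rangle.\tag{4.5}$$
*If $\Lambda K$ is dense in $Y$, then one can take $\sum\lambda_i=1$, and $W$ may be any nonempty convex subset of $T^2(h)$.*

We first prove two lemmas. In both, $F$ is essentially regular at $x_0$ with constants $\delta,L$.

**Lemma 4.1** *Let $W\subset X$ be nonempty and convex, and let $b\in Y$. Then at least one of the following holds:*

*(i) there is $y^*\ne0$ with $\langle y^*,\Lambda w+b\rangle\ge0$ for all $w\in W$;*

*(ii) there are $w^1,\dots,w^q\in W$ and $a,\beta>0$ with $aB_Y\subset\Lambda W_0+b$, where $W_0=\mathrm{co}\{w^1,\dots,w^q\}+\beta V$.*

**Proof.** By (4.2), we can choose $r>0$ such that $Lr<\min\{\delta,1\}$ and $\|F(x)-\Lambda(x-x_0)\|\le r/8$ on $C\cap B(x_0,Lr)$. Apply (R2) with $\varepsilon=r/8$, a one-point space $T$ and $x=x_0$. We find that for each $y\in B_Y$ there is $v\in V$ with $\|y-r^{-1}\Lambda v\|_Z\le1/4$. Hence, for some compact $Q\subset Z$,
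$$B_Y\subset r^{-1}\Lambda V+Q+\tfrac14B_Y.$$

Suppose that (i) fails. Then the convex cone $\{\mu(\Lambda w+b):\mu>0,\ w\in W\}$ is dense in $Y$. So it contains a finite $\frac14$-net for $Q$, say $\mu_j(\Lambda w^j+b)$, $j=1,\dots,q$. Let $Q_1$ be the convex hull of this net. Then $B_Y\subset r^{-1}\Lambda V+Q_1+\frac12B_Y$. The sets $V$ and $Q_1$ are closed, bounded and convex, so iteration gives
$$B_Y\subset2r^{-1}\Lambda V+2Q_1.$$
Thus each $y\in B_Y$ has the form $2\mu\big(\Lambda(w+(r\mu)^{-1}v)+b\big)$, where $w\in\mathrm{co}\{w^j\}$, $v\in V$ and $\min\mu_j\le\mu\le\max\mu_j$.

Put $\beta=(r\min\mu_j)^{-1}$. Then $y/(2\mu)$ belongs to the convex set $\Lambda W_0+b$. Taking $y=0$ shows that this set contains $0$. So (ii) holds with $a=(2\max\mu_j)^{-1}$. ∎

**Lemma 4.2** *Let $\Lambda h=0$, and let (ii) hold for $W=T^2_{\mathbf t}(h)$ and $b=S(h)$. If $w\in W$ and $\Lambda w+b=0$, then the distance from $x_0+t_kh+t_k^2w$ to $C\cap F^{-1}(0)$ is $o(t_k^2)$.*

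**Proof.** Put $x_k(u)=x_0+t_kh+t_k^2u$. By (4.2) and the continuity of $S$,
$$F(x_k(u))=t_k^2(\Lambda u+b)+o(t_k^2),\tag{4.6}$$
uniformly for bounded $u$ with $x_k(u)\in C$.

Fix $\theta>0$ with $2\theta(1+4L\|\Lambda\|)\le1/4$. By (ii) and a partition of unity on the metric space $B_Y$, there are continuous $v:B_Y\to V$ and continuous $\alpha_j\ge0$ with $\sum\alpha_j=1$, such that $\omega=\sum\alpha_jw^j+\beta v$ satisfies
$$\|\Lambda\omega(y)+b-ay\|\le\theta a\qquad(y\in B_Y).$$

Choose $w_k\to w$ and $w_k^j\to w^j$ with $x_k(w_k),x_k(w_k^j)\in C$. Fix $s\in(0,1)$ and put
$$\sigma_k(y)=(1-s\beta t_k^2)\,x_k\Big((1-s)w_k+s\sum_j\alpha_j(y)w_k^j\Big)+s\beta t_k^2\big(x_0+v(y)\big).$$
For large $k$ this is a continuous mapping of $B_Y$ into $C$. Uniformly in $y$,
$$\sigma_k(y)=x_k\big((1-s)w+s\omega(y)\big)+o(t_k^2).$$

Put $r=sat_k^2$ and $\eta=2\theta r$. Since $\Lambda w+b=0$, relation (4.6) shows that for large $k$
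$$\|F(x)-ry\|\le\eta+\|\Lambda\|\,\|x-\sigma_k(y)\|\le r/4$$
for all $y\in B_Y$ and $x\in C\cap B(\sigma_k(y),4L\eta)$. So Theorem 3.1 applies to $y\mapsto\sigma_k(y/r)$. It gives a zero of $F$ in $C$ whose distance from $x_k(w)$ is at most
$$t_k^2\Big(s\sup_{y\in B_Y}\|\omega(y)-w\|+8L\theta as+o(1)\Big).$$
The mapping $\omega$ is bounded and does not depend on $s$. Since $s$ is arbitrary, the assertion follows. ∎

**Proof of Theorem 4.1.** Put $b=S(h)$. By (4.3), every $x^*$ that is bounded above on $W$ belongs to $N_C(x_0)$. If alternative (i) of Lemma 4.1 holds, take all $\lambda_i=0$, any $p_i\in\partial\varphi_i^1(0)$, and $x^*=-\Lambda^*y^*$.

Suppose that (ii) holds. We claim that
$$\max_{0\le i\le m}\big(\varphi_i^1(w)+\varphi_i^2(h)\big)\ge0\quad\text{if }w\in W,\ \Lambda w+b=0.\tag{4.7}$$
For such $w$, Lemma 4.2 gives $w_k\to w$ such that $x_k=x_0+t_kh+t_k^2w_k\in C$ and $F(x_k)=0$. By (4.2), sublinearity and criticality of $h$,
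$$\limsup_{k\to\infty}t_k^{-2}f_i(x_k)\le\limsup_{k\to\infty}\big(\varphi_i^1(w_k)+\varphi_i^2(h+t_kw_k)\big)\le\varphi_i^1(w)+\varphi_i^2(h).$$
If (4.7) failed, all $f_i(x_k)$ would be negative for large $k$, contrary to the minimality of $x_0$.

Consider the convex set
$$\Sigma=\{(\alpha,\Lambda w+b)\in\mathbb R^{m+1}\times Y:\ w\in W,\ \alpha_i>\varphi_i^1(w)+\varphi_i^2(h)\text{ for all }i\}.$$
By (4.7) it does not contain the origin. The set $W_0$ from (ii) is bounded and lies in $W$. So $\Sigma\supset(c,\infty)^{m+1}\times aB_Y$ for some $c$. Hence there is a nonzero functional $(\lambda,y^*)$ that is nonnegative on $\Sigma$. Clearly $\lambda_i\ge0$. If $\lambda=0$, then $y^*\ge0$ on $aB_Y$, which is impossible. We may therefore assume that $\sum\lambda_i=1$.

The continuous sublinear function $\psi=\sum\lambda_i\varphi_i^1+\Lambda^*y^*$ then satisfies
$$\inf_W\psi\ge-\sum\lambda_i\varphi_i^2(h)-\langle y^*,b\rangle.$$
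By the Mazur–Orlicz form of the Hahn–Banach theorem, there is a linear functional $p\le\psi$ with $\inf_Wp=\inf_W\psi$. The subdifferential sum rule gives $p=\sum\lambda_ip_i+\Lambda^*y^*$ with $p_i\in\partial\varphi_i^1(0)$. Taking $x^*=-p$, we obtain (4.4) and (4.5).

Finally, let $\Lambda K$ be dense. Then (i) fails for every nonempty convex $W$ with $W+K\subset W$, since it would imply $y^*\ge0$ on $\Lambda K$. So (4.7) holds on every $T^2_{\mathbf t}(h)$, and hence on $T^2(h)$. Given a nonempty convex $W\subset T^2(h)$, replace it by $W+K$, which lies in $T^2(h)$ by (4.3). For this set (ii) and (4.7) hold, and the same separation argument applies. ∎

If $h\in K$, then $0\in T^2(h)$, and we obtain the condition in the form used in [22].

**Corollary 4.1** *Let $x_0$ be a local minimum point in (4.1), let (4.2) hold, let $F$ be essentially regular at $x_0$, and let $\Lambda K$ be dense in $Y$. Then for every critical $h\in K$*
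$$E(h):=\sup\Big\{\sum_{i=0}^m\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle\Big\}\ge0,$$
*where the supremum is taken over the solutions of (4.4) with $\lambda_i\ge0$, $\sum\lambda_i=1$, $p_i\in\partial\varphi_i^1(0)$ and $x^*\in N_C(x_0)$.*

We now check that this contains [22, Theorem 4.2]. There $C$ is convex but need not be closed, and the directions belong to the cone generated by $(\operatorname{int}C\cup\{x_0\})-x_0$. We assume $\operatorname{int}C\ne\emptyset$, since otherwise that theorem concerns only $h=0$. The set
$$\hat C=\{x\in\overline C:\ \|x-x_0\|^2\le\min\{1,\operatorname{dist}(x,X\setminus C)\}\}$$
is closed and convex, and it lies in $\operatorname{int}C\cup\{x_0\}$. The cone $\hat K$ generated by $\hat C-x_0$ is exactly the cone just described, so $N_{\hat C}(x_0)=N_C(x_0)$.

The hypotheses $\Lambda X=Y$ and $\operatorname{int}T_C(x_0)\cap\ker\Lambda\ne\emptyset$ of [22] give $\Lambda\hat K=Y$. Strict differentiability makes $\{\Lambda\}$ an essential prederivative, so Theorem 2.1(a) applies on $\hat C$. The Lipschitz condition imposed on $S$ in [22] is
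$$\|S(x+y)-S(x)\|\le c\|y\|(\|x\|+\|y\|)+o(\|x\|^2).$$
Replacing $(x,y)$ by $(tx,ty)$, dividing by $t^2$ and letting $t\downarrow0$ shows that $S$ is continuous. The same applies to $\varphi_i^2$. So Corollary 4.1 for $\hat C$ gives the conclusion of [22], without using the solvability of the auxiliary problems.

## 5 On the necessity of the Fredholm condition

In this section $C=X$ and $x_0=0$. Recall that an operator is lower semi-Fredholm if its range has finite codimension, and upper semi-Fredholm if it has closed range and finite-dimensional kernel. Both classes are open and stable under compact perturbations, and the index is locally constant on them [14, Chapter IV].

An operator $A$ that is not upper semi-Fredholm is not bounded below on any closed subspace of finite codimension. Mazur's construction [18, Sections 1.a, 2.c] then gives a normalized basic sequence $(e_n)$ and a bounded sequence of functionals $(e_n^*)$ on the whole space with
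$$\langle e_n^*,e_k\rangle=\delta_{nk},\qquad\|Ae_n\|\le2^{-n}.\tag{5.1}$$

The next lemma is an explicit variant of the fixed point free mappings of Lin and Sternfeld [17].

**Lemma 5.1** *There is a Lipschitz mapping $\phi:\ell_\infty\to\ell_1$ with $\|\phi(\xi)\|_1\le1$ and $\phi(\xi)\ne\xi$ for all $\xi$.*

**Proof.** For $t\in\mathbb R$ put $p(t)=((1-|t-n|)_+)_{n\ge1}$. This is a Lipschitz path in the unit ball of $\ell_1$. It vanishes for $t\le0$ and satisfies $\|p(t)\|_\infty\ge1/2$ for $t\ge1$. The supports of $p(t)$ and $p(t')$ are disjoint if $|t-t'|\ge2$.

Let $d(\xi)$ be the $\ell_\infty$-distance from $\xi$ to $p(\mathbb R)$. For $d(\xi)<1/8$ put
$$c_n=(\xi_n-\tfrac14)_+,\qquad\tau(\xi)=\frac{\sum nc_n}{\max\{\sum c_n,\ 1/8\}}.$$
For $t\ge0$ let $O_t$ be the open ball of radius $1/8$ about $p(t)$. If $t<1$, then $\tau=\min\{8c_1,1\}$ on $O_t$. If $n=\lfloor t\rfloor\ge1$, then on $O_t$ we have $c_n+c_{n+1}\ge1/8$ and $\tau=n+c_{n+1}/(c_n+c_{n+1})$. In both cases $\tau$ is $8$-Lipschitz on $O_t$, and $|\tau-t|\le1$ there.

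Choose Lipschitz functions $a:[0,\infty)\to[0,1]$ and $b:[0,\infty)\to\mathbb R$ such that $a=1$ on $[0,\frac1{32}]$, $a=0$ on $[\frac1{16},\infty)$, $b(0)=3$ and $b=-3$ on $[\frac1{32},\infty)$. Put
$$\phi=a(d)\,p(\tau+b(d))\quad\text{where }d<1/8,\qquad\phi=0\quad\text{elsewhere}.$$
This mapping is locally Lipschitz with a uniform constant, and hence Lipschitz.

Suppose that $\xi=\phi(\xi)$. If $d(\xi)\ge1/16$, then $\xi=0=p(0)$, which is absurd. So $\xi\in O_t$ for some $t\ge0$. There are two cases.

- If $d(\xi)\le1/32$, then $\xi\in p(\mathbb R)$. So $d(\xi)=0$ and $\xi=p(\tau+3)$, with $\tau+3\ge t+2$.
- If $d(\xi)>1/32$, then $\xi$ is a nonzero multiple of $p(\tau-3)$. So $0<\tau-3\le t-2$.

In both cases disjointness of supports gives $\|\xi-p(t)\|_\infty\ge1/2$, which contradicts $\xi\in O_t$. ∎

**Theorem 5.1** *Let $\Lambda\in\mathcal L(X,Y)$ and $\ell\in X^*$, and suppose that $M\in\mathcal L(Y)$ is not Fredholm. Then there is a continuous mapping $F$ of a neighbourhood of $0$ into $Y$ such that:*

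*(a) $F(x)=\Lambda x+o(\|x\|^n)$ for every $n$;*

*(b) the segment $[\Lambda,M\Lambda]$ is an essential prederivative of $F$ at $0$;*

*(c) $F(x)\ne0$ whenever $\ell(x)\ne0$.*

**Proof.** Put $M_s=\mathrm{Id}+s(M-\mathrm{Id})$. Replacing $M$ by the first non-Fredholm point of this segment, we may assume that $M_s$ is Fredholm of index $0$ for $0\le s<1$. Then $M$ is not upper semi-Fredholm, since otherwise it would have index $0$. Take $e_n,e_n^*$ as in (5.1) for $M$, and put
$$\Theta(y)=\min\{1,(2-\|y\|)_+\}\sum_n\phi_n\big((\langle e_k^*,y\rangle)_k\big)\,e_n.$$
The mapping $\Theta$ is Lipschitz, with some constant $l$. It satisfies $\|\Theta\|\le1$ and vanishes for $\|y\|\ge2$. It has no fixed point, because a fixed point $y$ would have norm at most $1$ and $(\langle e_k^*,y\rangle)_k$ would be a fixed point of $\phi$. By (5.1), $M\Theta$ has relatively compact range.

There is a continuous path of invertible operators $U_s$, $0\le s<1$, such that $U_0=\mathrm{Id}$ and $U_s-M_s$ has finite rank. To construct it, choose $0=s_0<s_1<\cdots\to1$ and finite rank operators $E_j$ such that $M_s+E_j$ is invertible for $s\in[s_j,s_{j+1}]$. On this interval put $U_s=(M_s+E_j)(M_{s_j}+E_j)^{-1}U_{s_j}$.

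For $0<t<1$ define
$$N(t)=\max_{0\le s\le1-t}\|U_s\|,\qquad\mu(t)=\int_0^t\frac{e^{-2/u}}{N(u)}\,du,\qquad\varrho(t)=2\mu(t)e^{1/t}.$$
Here $N\ge1$ and the integrand increases. So $\mu\le t\mu'$ and $N\varrho\le2te^{-1/t}$. Put
$$s(t,y)=\Big(1-t-t\ln_+\frac{\|y\|}{2\mu(t)}\Big)_+,\qquad\psi(t,y)=\mu(t)\,\Theta\big(y/\mu(t)\big),$$
and let $s=0$, $\psi=0$ for $t=0$. Both functions vanish when $\|y\|\ge\varrho(t)$, and $s=1-t$ wherever $\psi\ne0$. With $t=|\ell(x)|<1$ and $y=\Lambda x$, define
$$F=U_s(y-\psi),\qquad G=M_sy-t\psi,\qquad P=F-G=(U_s-M_s)(y-\psi)-(1-t)M\psi.$$

Assertion (c) holds because $U_s$ is invertible and $\Theta$ has no fixed point.

The mappings $F-y$, $G-y$ and $P$ vanish when $t=0$ or $\|y\|\ge\varrho(t)$. Otherwise they are $O(N\varrho)=O(e^{-1/t})$. This gives (a), and also the continuity of $F$, $G$ and $P$ at points with $t=0$. Continuity at the other points is clear.

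For $t_0>0$, the operators $U_s-M_s$ with $s\le1-t_0$ form a compact set of compact operators. So the values of $P$ with $t\ge t_0$ form a relatively compact set. The remaining values are $O(e^{-1/t_0})$. Hence $P$ has relatively compact range.

It remains to verify (2.1). Regard $G$ as a function of $(t,y)$. For $\|y\|\le\|y'\|$, the inequality $\ln u\le u-1$ gives $|s(t,y')-s(t,y)|\,\|y\|\le t\|y'-y\|$. Therefore
$$\|G(t,y')-G(t,y)-M_{s(t,y')}(y'-y)\|\le t\big(\|M-\mathrm{Id}\|+l\big)\|y'-y\|.\tag{5.2}$$
For fixed $y$, the function $s(\cdot,y)$ is locally Lipschitz on $(0,1)$, and almost everywhere
$$\|y\|\,|\partial_ts|\le\varrho\Big(1+\frac1t+\frac{t\mu'}{\mu}\Big)\le6e^{-1/t}.$$
Also, $\mu\mapsto\mu\Theta(y/\mu)$ is Lipschitz with constant $1+2l$, and $\mu(t),\mu'(t)\to0$ as $t\to0$. So the Lipschitz constant of $G(\cdot,y)$ on $[0,t_0]$ tends to $0$ with $t_0$, uniformly in $y$. Together with (5.2), this proves (b). ∎

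**Theorem 5.2** *Let $C=X$, and let $\mathcal A\subset\mathcal L(X,Y)$ be a norm compact convex set containing a surjective operator $\Lambda_0$. Consider the following statements.*

*(A) Every operator in $\mathcal A$ has range of finite codimension.*

*(B) The conclusion of Theorem 4.1 holds for every problem (4.1) that has a local minimum at $0$, satisfies (4.2), and has $\mathcal A$ as an essential prederivative of $F$ at $0$.*

*(C) The conclusion of Theorem 4.1 holds for all such problems with $\Lambda=\Lambda_0$.*

*Then (A) implies (B), and (B) implies (C). If $Y$ is separable, then (A) and (B) are equivalent. If $\ker\Lambda_0\ne\{0\}$ and every $A\in\mathcal A$ differs by a compact operator from $M\Lambda_0$ for some $M\in\mathcal L(Y)$, then all three statements are equivalent, for arbitrary $Y$.*

**Proof.** Theorems 2.1 and 4.1 show that (A) implies (B), and (C) is a special case of (B). Suppose now that (A) fails.

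Let $Y$ be separable. Join $\Lambda_0$ by a segment to an element of $\mathcal A$ that is not lower semi-Fredholm, and let $A$ be the first such element on the segment. Then $A$ is not upper semi-Fredholm either, since otherwise all nearby operators would have index $-\infty$. Take $e_n,e_n^*$ as in (5.1) and a dense sequence $(y_n)$ in $B_Y$. Put
$$F(x)=\Lambda x=Ax+\sum_n\langle e_n^*,x\rangle\,(2^{-n}y_n-Ae_n).$$
The operator $\Lambda-A$ is compact. So $\mathcal A$ is an essential prederivative of $F$, and $\Lambda$ is not surjective. Its range is dense, because $\Lambda e_n=2^{-n}y_n$. By the closed range theorem there is $\ell\in(\ker\Lambda)^\perp\setminus\Lambda^*Y^*$. The point $0$ minimizes $f_0=\ell$ subject to $F=0$. But $\lambda_0\ell+\Lambda^*y^*=0$ forces $\lambda_0=0$ and $y^*=0$. Thus (B) fails.

Now assume the last hypothesis of the theorem. Take $A\in\mathcal A$ with range of infinite codimension, and $M$ such that $A-M\Lambda_0$ is compact. Then $M$ is not Fredholm. Choose $h\in\ker\Lambda_0$ and $\ell\in X^*$ with $\ell(h)=1$, and let $F$ be given by Theorem 5.1 for $\Lambda_0$, $\ell$ and $M$. For each $\varepsilon>0$ there is a finite-dimensional $Z$ with $\|(A-M\Lambda_0)x\|_Z\le\varepsilon\|x\|$ for all $x$. Hence $\mathcal A$ is an essential prederivative of $F$.

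By Theorem 5.1(c), the point $0$ minimizes $f_0=-\ell^2$ subject to $F=0$. Condition (4.2) holds with $\varphi_0^1=0$, $\varphi_0^2=-\ell^2$ and $S=0$. Equation (4.4) gives $y^*=0$, so $\lambda_0>0$. For the critical direction $h$, inequality (4.5) then reads $-\lambda_0\ge0$. Thus (C) fails. ∎

The last hypothesis of Theorem 5.2 holds if $\ker\Lambda_0$ is nonzero and complemented and all operators of $\mathcal A$ are compact on it. One takes $M=AE$, where $E$ is a bounded right inverse of $\Lambda_0$. In particular, it holds for every $\mathcal A$ when $0<\dim\ker\Lambda_0<\infty$. In these cases a surjective derivative and a remainder that is flat to every order cannot replace the Fredholm condition.

## References

1. Arutyunov A.V.: *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht (2000).
2. Arutyunov A.V., Izmailov A.F., Zhukovskiy S.E.: *Continuous selections of solutions for locally Lipschitzian equations*, J. Optim. Theory Appl. 185, 679–699 (2020).
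3. Arutyunov A.V., Zhukovskiy S.E.: *Stable solvability of nonlinear equations under completely continuous perturbations*, Trudy Mat. Inst. Steklova 312, 7–21 (2021).
4. Aubin J.-P., Ekeland I.: *Applied Nonlinear Analysis*, Wiley, New York (1984).
5. Bonnans J.F., Shapiro A.: *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).
6. Cibulka R., Fabian M., Kruger A.Y.: *On semiregularity of mappings*, J. Math. Anal. Appl. 473, 811–836 (2019).
7. Cominetti R.: *Metric regularity, tangent sets, and second-order optimality conditions*, Appl. Math. Optim. 21, 265–287 (1990).
8. Deville R., Godefroy G., Zizler V.: *Smoothness and Renormings in Banach Spaces*, Longman, Harlow (1993).
9. Ekeland I., Séré É.: *A local surjection theorem with continuous inverse in Banach spaces*, Rend. Lincei Mat. Appl. 35, 1–15 (2024).
10. Fabian M., Preiss D.: *A generalization of the interior mapping theorem of Clarke and Pourciau*, Comment. Math. Univ. Carolin. 28, 311–324 (1987).
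11. Gfrerer H., Ye J.J., Zhou J.: *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Res. 47, 2344–2365 (2022).
12. Halkin H.: *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12, 229–236 (1974).
13. Ioffe A.D.: *Nonsmooth analysis: differential calculus of nondifferentiable mappings*, Trans. Amer. Math. Soc. 266, 1–56 (1981).
14. Kato T.: *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin (1976).
15. Kawasaki H.: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming 41, 73–96 (1988).
16. Levitin E.S., Milyutin A.A., Osmolovskii N.P.: *Conditions of high order for a local minimum in problems with constraints*, Russian Math. Surveys 33(6), 97–168 (1978).
17. Lin P.K., Sternfeld Y.: *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. 93, 633–639 (1985).
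18. Lindenstrauss J., Tzafriri L.: *Classical Banach Spaces I*, Springer, Berlin (1977).
19. Mordukhovich B.S.: *Variational Analysis and Generalized Differentiation II*, Springer, Berlin (2006).
20. Páles Z.: *Inverse and implicit function theorems for nonsmooth maps in Banach spaces*, J. Math. Anal. Appl. 209, 202–220 (1997).
21. Páles Z., Zeidan V.: *Nonsmooth optimum problems with constraints*, SIAM J. Control Optim. 32, 1476–1502 (1994).
22. Sadygov M.A.: *Necessary conditions of the extremum in nondifferentiable programming problems*, Trans. Natl. Acad. Sci. Azerb., Ser. Phys.-Tech. Math. Sci., Issue Mathematics (2018).
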